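# The optimal error exponent for the shared rank of two spiked covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partially shared subspace model of Yoon, Kim, Jung and Ahn, two spiked covariance matrices have a common subspace whose rank must be learned from the data. We determine how small the probability of choosing a wrong rank can be made. We consider Gaussian samples with known noise level, a bounded number of spikes, parameters in a compact class, and sample sizes proportional to the dimension $p$. The minimax error probability is then $\exp\{-p\mathcal E+o(p)\}$, and we give $\mathcal E$ by a variational formula whose size does not depend on $p$. The formula also covers the positions of the shared spikes. We characterize exactly when $\mathcal E>0$. Neither the separation condition of Yoon et al. nor supercriticality of every spike is necessary. In a one-spike example, rules based on the leading sample eigenpairs attain an arbitrarily small fraction of the optimal exponent, and the oracle rank estimator of Yoon et al. is inconsistent.

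## 1 Introduction

A background dataset helps to estimate a target covariance matrix through the structure the two have in common. An analyst must therefore first decide how much is common. Yoon et al. (2026) formalize this in the *partially shared subspace* (PSS) model, where two spiked covariance matrices share an invariant subspace of unknown rank $r_S$, placed anywhere in the two spectra. They estimate $r_S$ by thresholding the cosines of the principal angles between the sample spiked subspaces.

Their Theorems 5 and 6 assert consistency of oracle estimators of the rank and of the shared indices. Besides proportional growth, they assume that every spike exceeds its Baik–Ben Arous–Péché (BBP) threshold (their Assumption 2). They also assume that the distinct subspaces are far enough apart to fall below the cutoff (their Assumption 3).

We ask how fast the error probability of any procedure can decay, and which assumptions exponential decay needs. With one sample, rotation-invariant inference depends only on the sample eigenvalues. With two samples, it depends on the relative position of two large matrices that do not commute. Errors are caused by exponentially rare datasets, so the typical behavior of these matrices does not settle the question. We obtain three results, for Gaussian data with known noise level and spikes of bounded number and size.

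First, we find the exact minimax error exponent for the shared rank and the shared index sets over any compact parameter class. The lower bound on the error applies to all procedures, and an integrated likelihood rule attains it. The main random matrix input is an exact formula for the exponential moments of a quadratic form in independent Wishart matrices, maximized over orthonormal frames.

Second, we determine when the exponent is positive. The two signal matrices split jointly into irreducible components, and each component has a scalar strength. Two models can be separated with exponentially small error exactly when their components of strength above one differ. For a generic rotation between the shared bases, one supercritical shared spike lifts the whole shared subspace above this threshold.

Third, we show by example that the leading sample eigenpairs can lose almost all of the exponent. We also show that the consistency claim for the oracle rank estimator fails when each dataset has a single spike and that spike is shared.

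Section 2 formulates the problem, Section 3 states the main results, and Section 4 gives the examples. Section 5 discusses limitations. All proofs are in the Appendix.

### Related work

*Shared subspaces.* Song, Yang and Ma (2026) obtain minimax rates, up to constants, for estimating a shared subspace of known rank when the signals are sufficiently strong. Brahma, Agterberg and Chen (2026) find the separation rate for testing equality of subspaces in network data. Bao et al. (2026) estimate overlaps between supercritical spikes consistently. These results do not identify an error exponent, and we know of no earlier result that does so for a shared rank.

*Thresholds with several views.* Combining datasets can reveal spikes that are subcritical in each. See Hong et al. (2023) and Baharav et al. (2025) for a common direction, and Li (2025), Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026) for correlated directions. Barbier and Reeves (2020) compute the limiting mutual information in a multiview model. Our strength is a threshold parameter of the same kind. We use it to compare two arbitrary spiked models at exponential precision.

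*Spherical integrals and large deviations.* Onatski, Moreira and Hallin (2013) analyze one-sample tests through the integrated likelihood. Its exponential asymptotics for one large matrix are due to Guionnet and Maïda (2005) and Guionnet and Husson (2022). We borrow the method of tilting by a spherical integral from Guionnet and Husson (2020). Largest-eigenvalue deviations are treated by Maillard (2021) for generalized sample covariance matrices and by Guionnet, Husson and Reker (2025) for Gaussian Kronecker matrices. Our maximum is over orthonormal frames, and with more than one column it is not in general an eigenvalue.

*Mean-field formulas.* Proposition 1 is a formula of Thouless–Anderson–Palmer type. Related formulas for spherical spin glasses are proved by Belius and Kistler (2019) and Belius, Fröber and Ko (2023). Our upper bound uses the measure decomposition of Eldan (2020), in the form given by El Alaoui and Montanari (2022).

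### Notations

The set of $p\times d$ matrices with orthonormal columns is $\mathcal O^{p\times d}$, and $dV$ is its Haar probability measure. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\preceq$, $\prec$ for the semidefinite order. The index $k$ ranges over $\{X,Y\}$. Operations on a pair $C=(C_X,C_Y)$, such as $\mu C\mu^\top$ or $C+\epsilon I$, act on both members.

## 2 Shared structure as a decision problem

### 2.1 Setup

Dataset $k$ consists of $n_k$ independent observations from $\mathcal N(0,\Sigma_k)$, and the two datasets are independent. Let $S_k$ be the uncentered sample covariance matrix. Throughout, $p/n_k\to c_k\in(0,\infty)$ and $\kappa_k=1/c_k$. We write
$$\Sigma_k=I_p+VA_kV^\top,\qquad V\in\mathcal O^{p\times d},\qquad A_k\succeq0,$$
with $d$ fixed, and call $A=(A_X,A_Y)$ a *configuration*. The $A_k$ may be singular, so one value of $d$ accommodates all models of smaller rank. Two configurations are *equivalent* if a single orthogonal matrix conjugates one pair into the other.

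Put $\Theta_k=A_k(I+A_k)^{-1}$. Unless stated otherwise, $\mathbb E$ is expectation under $\Sigma_X=\Sigma_Y=I_p$. Relative to that law, the likelihood ratio integrated over $V$ is
$$L_A=\int\prod_k\det(I-\Theta_k)^{n_k/2}\exp\Big\{\frac{n_k}{2}\langle\Theta_k,V^\top S_kV\rangle\Big\}\,dV .$$

### 2.2 The partially shared subspace model

The PSS model corresponds to configurations of the form
$$A_X=\Lambda_S\oplus A_{X,D},\qquad A_Y=R\,\Gamma_SR^\top\oplus A_{Y,D}.$$
Here $\Lambda_S$ and $\Gamma_S$ are positive diagonal $r_S\times r_S$ matrices, $R$ is a rotation, and the ranges of $A_{X,D}$ and $A_{Y,D}$ meet only at zero. The index sets $\Psi_X,\Psi_Y$ record where the shared spikes stand in the two spectra. The rank and the index sets depend only on the equivalence class of $A$.

Let $\mathcal A_1,\dots,\mathcal A_N$, with $N\ge2$, be nonempty compact sets of configurations that do not depend on $p$. The minimax probability of choosing the wrong set is
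$$e_p=\inf_{\hat\jmath}\ \max_{j}\ \sup_{A\in\mathcal A_j,\ V\in\mathcal O^{p\times d}}\mathbb P_{A,V}(\hat\jmath\ne j),$$
where the infimum is over all procedures.

For rank estimation, each set can consist of the PSS configurations with one value of $r_S$, spikes in a compact subset of $(1,\infty)$, and principal angles between the distinct subspaces at least some $\theta>0$. For index estimation, one splits these sets according to $(\Psi_X,\Psi_Y)$ and imposes a positive gap between shared and distinct spikes.

## 3 The optimal error exponent

### 3.1 Asymptotics of the integrated likelihood

Let $\mathcal C_d$ be the set of pairs of $d\times d$ matrices with $0\preceq C_k\prec I$. For $C\in\mathcal C_d$ define
$$g_C(\Delta)=\log\det\Delta-\sum_k\kappa_k\log\det(I-C_k\Delta)$$
on the convex domain $\mathcal D_C=\{\Delta\succ0: C_k^{1/2}\Delta C_k^{1/2}\prec I\text{ for both }k\}$.

Call $\Delta\in\mathcal D_C$ *stable* if the Hessian of $g_C$ is negative definite there. The lower envelope of the tangent planes at stable points is
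$$\bar g_C(\Delta)=\inf_{\Delta'\text{ stable}}\big\{g_C(\Delta')+\langle\nabla g_C(\Delta'),\Delta-\Delta'\rangle\big\}.$$
It equals $g_C$ at stable points (Lemma 8). For $m\in\mathbb R^{p\times d}$ and $0\preceq M\prec I$, set
$$h_C(m)=\frac12\sum_k\kappa_k\langle C_k,m^\top S_km\rangle,\qquad T_A(M)=\frac12\big\{\bar g_\Theta(I-M)-g_\Theta(I)\big\}.$$

Call a deterministic sequence of pairs $(S_X,S_Y)$ *regular* if two conditions hold. The operator norms are bounded, and $p^{-1}\operatorname{tr}w(S_X,S_Y)$ has, for every word $w$, the same limit as under pure noise. Regularity leaves the outlying eigenvalues and their eigenvectors otherwise unrestricted. The next result therefore applies to the rare datasets that cause errors.

**Proposition 1.** *For every configuration $A$ and along every regular sequence,*
$$\frac1p\log L_A-F_A\to0,\qquad\text{where}\quad F_A=\sup_{m\in\mathbb R^{p\times d},\ \|m\|<1}\big\{h_\Theta(m)+T_A(m^\top m)\big\}.$$

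The data enter $F_A$ only through quadratic forms in a few directions. The large deviations of these forms are governed by
$$J(C)=\frac12\inf\big\{g_C(I+B)-g_C(B):\ B\succ0,\ I+B\in\mathcal D_C\big\}. \tag{1}$$
The minimization in (1) is a strictly convex problem in one $d\times d$ matrix.

**Theorem 2.** *For every $C\in\mathcal C_d$,*
$$\frac1p\log\mathbb E\exp\Big\{p\max_{V\in\mathcal O^{p\times d}}h_C(V)\Big\}\to J(C).$$
*The function $J$ is continuous and strictly convex on $\mathcal C_d$.*

The matrices $C_X$ and $C_Y$ need not commute. As a check, take $d=1$, $C_X=C_Y=x$ and $\kappa_X+\kappa_Y=1$. Then $J=\log\{(1+x)/(1-x)\}$. This agrees with the classical rate $\frac12\int_4^\lambda\sqrt{1-4/t}\,dt$ for the largest eigenvalue of a square real Wishart matrix.

### 3.2 Shared rank and index estimation

For two configurations $A$ and $A'$, define
$$\mathcal E(A,A')=-\sup_{\mu,\mu'}\ \min_{0\le t\le1}\Big\{J\big((1-t)\mu\Theta\mu^\top+t\mu'\Theta'\mu'^\top\big)+(1-t)T_A(\mu^\top\mu)+tT_{A'}(\mu'^\top\mu')\Big\}, \tag{2}$$
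where $\mu,\mu'\in\mathbb R^{2d\times d}$ have operator norm less than one.

**Theorem 3.** *In the setting of Section 2, $\mathcal E$ is finite, nonnegative and continuous, and*
$$-\frac1p\log e_p\ \to\ \min_{i\ne j}\ \min_{A\in\mathcal A_i,\ A'\in\mathcal A_j}\mathcal E(A,A').$$
*The rule $\hat\jmath=\arg\max_j\max_{A\in\mathcal A_j}L_A$ attains this exponent.*

In (2), $\mu$ and $\mu'$ describe the fits of the two models to one ambiguous dataset, written in a common frame. The variable $t$ plays the role of the Chernoff parameter. The theorem places no lower bound on the spikes.

### 3.3 When the exponent is positive

Decompose $\mathbb R^d$ orthogonally into minimal subspaces invariant under both $A_X$ and $A_Y$, and call these the *components*. The *strength* of a component is the largest eigenvalue of
$$E\mapsto\kappa_XA_XEA_X+\kappa_YA_YEA_Y$$
acting on symmetric matrices over that component. The *visible part* $A^{\rm vis}$ is the restriction of $A$ to the sum of the components of strength greater than one. Equivalent components have equal strength, so $A^{\rm vis}$ does not depend on the decomposition.

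**Theorem 4.** *$\mathcal E(A,A')=0$ if and only if $A^{\rm vis}$ and $A'^{\,\rm vis}$ are equivalent.*

A component containing a spike $\lambda$ of dataset $k$ has strength at least $(\lambda-1)^2/c_k$. This is seen by evaluating the Rayleigh quotient at the projection onto the corresponding eigenvector. Three consequences follow for the compact PSS classes of Section 2.2.

1. If every spike exceeds its BBP threshold, every nonzero component is visible. The rank and the index sets can then be recovered with exponentially small error for every $\theta>0$. Assumption 3 of Yoon et al. is not needed.

2. For the rank, it suffices that the shared components be visible throughout the class, since then $A^{\rm vis}$ determines $r_S$. Suppose the shared spikes are distinct within each dataset and $R$ has no zero entry. A common invariant subspace of the shared block is spanned both by coordinate vectors and by columns of $R$, so this block is a single component. One supercritical shared spike, in either dataset, makes it visible however weak the other spikes are.

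3. Suppose a shared component is not visible. Place its target and background parts on orthogonal subspaces, enlarging $d$ if necessary. This lowers $r_S$ while preserving every spike and the visible part. Any class containing both configurations has exponent zero.

## 4 Limits of rules based on sample spikes

Consider one spike in each dataset:
$$\Sigma_X=I_p+a\,qq^\top,\qquad\Sigma_Y=I_p+b\,uu^\top,\qquad a>0,\quad b>\sqrt{c_Y},$$
with unit vectors $q,u$. We must decide between $q=u$, where $r_S=1$, and $|\langle q,u\rangle|=\cos\theta$, where $r_S=0$. The angle $\theta\in(0,\pi/2]$ is fixed. Write $\mathcal E_a$ for the optimal exponent.

**Proposition 5.** *The function $a\mapsto\mathcal E_a$ is continuous and strictly positive on $(0,\infty)$. Consider any rule that uses only the eigenvalues of $S_X$, the leading eigenvector of $S_X$, and the background sample. Its worst-case error $e_p'$ satisfies*
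$$\limsup_{p\to\infty}-\frac1p\log e_p'\le\frac{(a^2/c_X-1)_+}{2a}.$$

As $a\downarrow\sqrt{c_X}$, the bound tends to zero while $\mathcal E_a$ has a positive limit. Thus, even with both spikes supercritical, no choice of cutoff or bias correction for the sample principal angle secures a fixed fraction of the optimal exponent.

The cutoff of Yoon et al. has a further difficulty. In this example their oracle estimator is
$$\hat r_S^*=\mathbb I\big\{|\langle\hat q,\hat u\rangle|\ge\phi_{c_X}(\tilde\lambda)\,\phi_{c_Y}(\tilde\gamma)\big\}.$$
Here $\hat q,\hat u$ are the leading sample eigenvectors, $\tilde\lambda,\tilde\gamma$ are the debiased leading eigenvalues, and $\phi_c^2(1+a)=(a^2-c)/(a^2+ca)$.

**Proposition 6.** *Let $q=u$, $a>\sqrt{c_X}$, $b>\sqrt{c_Y}$ and $p/n_k=c_k$. Then $\liminf_p\mathbb P(\hat r_S^*\ne r_S)>0$.*

There are no distinct directions here, so the separation assumption is vacuous. Theorem 5 of Yoon et al. therefore fails as stated. The reason is that their Lemma 4 holds with equality, so the statistic and the cutoff have the same limit. They discuss underestimation as a finite-sample effect and suggest a margin. Proposition 6 shows that without a margin the effect can persist in the limit.

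## 5 Discussion

Theorems 3 and 4 give the best exponential rate for identifying shared structure and the exact condition under which that rate is positive. The proofs of Proposition 1 and Theorems 2–4 never use that $k$ takes only two values. These results therefore hold for any fixed number of background datasets.

Formula (2) is finite-dimensional, but we have no closed form for it in general. The optimal rule is a benchmark, and we make no claim about its computational cost. A zero exponent excludes exponential decay but does not by itself exclude consistency. Gaussianity is used throughout, and growing numbers of spikes are not covered.

## Appendix: Proofs

### A.1 Useful lemmas

Fix $C\in\mathcal C_d$ and drop it from the notation where possible. Put
$$D_k(\Delta)=C_k^{1/2}(I-C_k^{1/2}\Delta C_k^{1/2})^{-1}C_k^{1/2}=\Delta^{-1}(\Delta^{-1}-C_k)^{-1}\Delta^{-1}-\Delta^{-1}.$$
This matrix is positive semidefinite. It is increasing and operator convex in $\Delta$, and increasing in $C_k$. The gradient $K=\nabla g$ and its derivative are
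$$K(\Delta)=\Delta^{-1}+\sum_k\kappa_kD_k,\qquad K'(\Delta)[E]=-\Delta^{-1}E\Delta^{-1}+\sum_k\kappa_kD_kED_k .$$
For invertible $\mu$,
$$g_{\mu C\mu^\top}(\Delta)=g_C(\mu^\top\Delta\mu)-\log\det(\mu^\top\mu). \tag{3}$$
This change of variables preserves stability, so (3) also holds for $\bar g$.

**Lemma 7.** *Let $\Delta\in\mathcal D$.*

*(i) $\Delta$ is stable if and only if $K'(\Delta)[E]\prec0$ for some $E\succ0$.*

*(ii) If $\Delta$ is stable, so is $t\Delta$ for $0<t\le1$.*

*(iii) If $\Delta\prec\Delta'\in\mathcal D$ and $K(\Delta)=K(\Delta')$, then $\Delta$ is stable.*

**Proof.** Let $\tilde D_k=\Delta^{1/2}D_k\Delta^{1/2}$ and $\mathcal B(E)=\sum_k\kappa_k\tilde D_kE\tilde D_k$. The map $\mathcal B$ is self-adjoint, has nonnegative eigenvalues, and preserves the semidefinite order. Stability means that its largest eigenvalue is below one.

If $\mathcal B(E)\prec E$ for some $E\succ0$, then $\mathcal B^n\to0$. Conversely, at a stable point $E=\sum_{n\ge0}\mathcal B^n(I)$ satisfies $\mathcal B(E)\prec E$. Congruence by $\Delta^{1/2}$ gives (i).

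Replacing $\Delta$ by $t\Delta$ decreases each $\tilde D_k$, and $\operatorname{tr}(DEDE)$ is increasing in $D\succeq0$. This gives (ii).

For (iii), take $E=\Delta'-\Delta$. Convexity of $D_k$ and the inequality $(\Delta+E)^{-1}\succ\Delta^{-1}-\Delta^{-1}E\Delta^{-1}$ give $K'(\Delta)[E]\prec K(\Delta')-K(\Delta)=0$. ∎

We use two standard facts from free probability. The first is asymptotic freeness (Collins and Śniady, 2006; Mingo and Speicher, 2017). Under pure noise, $p^{-1}\operatorname{tr}w(S_X,S_Y)\to\tau(w(\mathsf s_X,\mathsf s_Y))$ in probability. Here $\mathsf s_X,\mathsf s_Y$ are free positive elements of a $C^*$-algebra with faithful trace $\tau$, and every free cumulant of $\kappa_k\mathsf s_k$ equals $\kappa_k$.

Let $\mathfrak A$ be the norm closure of the polynomials in $\mathsf s_X,\mathsf s_Y$ with real $d\times d$ matrix coefficients. Write $\tau_d=\mathrm{id}\otimes\tau$ and $\operatorname{Tr}=\operatorname{tr}\otimes\tau$, and identify $\Omega$ with $\Omega\otimes1$. Set
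$$\mathsf H=\sum_k\kappa_kC_k\otimes\mathsf s_k,\qquad\mathcal L=\{\Omega=\Omega^\top:\Omega-\mathsf H\text{ is positive and invertible}\},\qquad G(\Omega)=\tau_d\big[(\Omega-\mathsf H)^{-1}\big].$$

The second fact is the operator-valued $R$-transform identity (Mingo and Speicher, 2017, Chapters 9–10). The $R$-transform of $\mathsf H$ is $\sum_k\kappa_k\sum_{n\ge0}C_k(\Delta C_k)^n=\sum_k\kappa_kD_k(\Delta)$. Hence, for positive definite arguments, $K(G(\Omega))=\Omega$ when $\|\Omega^{-1}\|$ is small, and $G(K(\Delta))=\Delta$ when $\|\Delta\|$ is small.

**Lemma 8.** *(i) $G$ is a bijection from $\mathcal L$ onto the stable points, with inverse $K$. The tangent plane of $g$ at $G(\Omega)$ is*
$$\ell_\Omega(\Delta)=\langle\Omega,\Delta\rangle-d-\operatorname{Tr}\log(\Omega-\mathsf H).$$

*(ii) For $\Delta\succ0$,*
$$\bar g(\Delta)=\sup\big\{\operatorname{Tr}(\mathsf H\sigma)+\operatorname{Tr}\log\sigma:\ \sigma\in\mathfrak A\text{ positive and invertible},\ \tau_d(\sigma)=\Delta\big\}.$$

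*(iii) $\bar g$ is concave and equals $g$ at stable points. For $\Delta\succ0$,*
$$\log\det\Delta\le\bar g(\Delta)\le\log\det\Delta+\|\mathsf H\|\operatorname{tr}\Delta .$$

**Proof.** (i) Fix $\Omega\in\mathcal L$ and follow $\Omega+tI$ as $t$ decreases from infinity to zero. By analyticity, $K\circ G=\mathrm{id}$ persists while $G$ stays in $\mathcal D$. Now $K$ is a sum of positive semidefinite terms, one of which is unbounded near any boundary point of $\mathcal D$. So $G$ cannot leave $\mathcal D$. The derivative of $G$ is negative definite, hence so is that of $K$ at $G(\Omega)$.

Conversely, let $\Delta$ be stable and put $\Omega_t=K(t\Delta)$. Let $(0,t_*)\subset(0,1)$ be the largest initial interval on which $\Omega_t\in\mathcal L$. On this interval $G(\Omega_t)=t\Delta$ by analyticity. By Lemma 7(ii), $K$ has an analytic local inverse on a ball around $\Omega_{t_*}$. This inverse agrees with $G$ near $\Omega_t$ for $t$ close to $t_*$, and hence on the convex intersection of the ball with $\mathcal L$.

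It follows that $z\mapsto\operatorname{Tr}(\Omega_{t_*}+z-\mathsf H)^{-1}$ extends analytically from $z>0$ across zero. A Stieltjes transform is singular at the endpoints of its support, and $\tau$ is faithful. Therefore $\Omega_{t_*}\in\mathcal L$. Since $\mathcal L$ is open, $t_*=1$ and $G(K(\Delta))=\Delta$.

Finally, $g(G(\Omega))-\langle\Omega,G(\Omega)\rangle$ and $-d-\operatorname{Tr}\log(\Omega-\mathsf H)$ both have gradient $-G(\Omega)$. Their difference tends to zero along $\Omega=tI$ as $t\to\infty$, so they coincide.

(ii) Denote the supremum by $\gamma(\Delta)$. It is concave in $\Delta$. For positive invertible $\beta$ and $\sigma$,
$$\operatorname{Tr}\log\sigma-\operatorname{Tr}(\beta\sigma)\le-d-\operatorname{Tr}\log\beta. \tag{4}$$
This follows from $\log x\le x-1$ applied to $\beta^{1/2}\sigma\beta^{1/2}$, and from multiplicativity of the Fuglede–Kadison determinant. Taking $\beta=\Omega-\mathsf H$ gives $\gamma\le\bar g$. The choice $\sigma=\Delta$ shows that $\gamma$ is finite.

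Let $\Omega$ be a supergradient of $\gamma$ at $\Delta$. Then every positive invertible $\sigma$ satisfies
$$\operatorname{Tr}\log\sigma-\operatorname{Tr}((\Omega-\mathsf H)\sigma)\le\gamma(\Delta)-\langle\Omega,\Delta\rangle .$$
Taking $\sigma=1+t(\Omega-\mathsf H)_-$ with $t\to\infty$ shows that $\Omega\succeq\mathsf H$. Taking $\sigma=(\Omega+\epsilon I-\mathsf H)^{-1}$ then gives $\ell_{\Omega+\epsilon I}(\Delta)\le\gamma(\Delta)+\epsilon\operatorname{tr}\Delta$. Hence $\bar g\le\gamma$.

(iii) At a stable point, $\bar g\le g$ by definition, and $\sigma=(K(\Delta)-\mathsf H)^{-1}$ gives the reverse inequality. The lower bound comes from $\sigma=\Delta$. The upper bound comes from (4) with $\beta=\Delta^{-1}$. ∎

In particular, $T_A$ is continuous and bounded above, and $T_A(M)\to-\infty$ as $\|M\|\to1$. When the norms of the $S_k$ are bounded, the supremum defining $F_A$ can therefore be restricted to $\|m\|\le1-\eta$ for a fixed $\eta>0$.

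Call a sequence $\xi_p$ of functions of the data *tame* if, for some $\beta>0$ and $\eta\in(0,1)$ and all large $p$,
$$e^{-\beta p}\le\xi_p\le\exp\Big\{\beta p+p\max_{V\in\mathcal O^{p\times2d}}h_{(1-\eta)I}(V)\Big\}.$$
The sequences $L_A$, $e^{pF_A}$ and $\exp\{p\max_Vh_C(V)\}$ are tame.

**Lemma 9.** *Tame sequences satisfy $\mathbb E\xi_p\le e^{O(p)}$. Given $\beta$ and $\eta$, there are sets $\mathcal G_p$ of pairs $(S_X,S_Y)$ such that every sequence chosen from them is regular, and $\mathbb E[\xi_p;\mathcal G_p]/\mathbb E\xi_p\to1$ for every tame sequence with these constants.*

**Proof.** The set $\mathcal O^{p\times2d}$ has an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{2pd}$. The maximum of the seminorm $\|S_k^{1/2}V\|_F$ is at most $(1-\epsilon)^{-1}$ times its maximum on the net. For fixed $V$, the variable $n_k\|S_k^{1/2}V\|_F^2$ is chi-squared with $2dn_k$ degrees of freedom. Taking $\epsilon$ small gives $\mathbb E\xi_p^{1+\eta'}\le e^{O(p)}$ for some $\eta'>0$. By Hölder's inequality, it now suffices to achieve $\mathbb P(\mathcal G_p^c)\le e^{-\beta'p}$ for an arbitrarily large prescribed $\beta'$.

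By the same exponential moment bound, the event $\max_k\|S_k\|\le b_0$ fails with probability at most $e^{-2\beta'p}$ when $b_0$ is large. This event is a convex set of data matrices. On it, $p^{-1}\operatorname{tr}w(S_X,S_Y)$ is an $O(1/p)$-Lipschitz function of the Gaussian entries. Extend the function to all data with the same Lipschitz constant. Its median converges to $\tau(w)$, and Gaussian concentration bounds any fixed deviation by $2e^{-cp^2}$. A diagonal argument over words and tolerances produces $\mathcal G_p$. ∎

A limit that holds along every regular sequence holds uniformly on $\mathcal G_p$. We may therefore use Proposition 1, and bounds on $\|S_k\|$, inside expectations of tame variables.

### A.2 Proof of Proposition 1

Apply Lemma 8 with $C=\Theta$. Let $H$ be the operator $x\mapsto\sum_k\kappa_kS_kx\Theta_k$ on $\mathbb R^{p\times d}$, so that $2h_\Theta(m)=\langle m,Hm\rangle$. Define
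$$\mathcal S_\delta=\{x:\|x^\top x/p-I\|\le\delta\},\qquad Z_\delta=(2\pi e)^{-pd/2}\int_{\mathcal S_\delta}e^{\langle x,Hx\rangle/2}\,dx .$$
For $p^{-1/4}\le\delta\le1/2$, a standard Gaussian matrix lies in $\mathcal S_\delta$ with probability tending to one. Its density there is $(2\pi e)^{-pd/2}e^{O(\delta p)}$. Its polar factor is Haar distributed and independent of $x^\top x$. Hence
$$\frac1p\log L_A=\frac1p\log Z_\delta-\frac12g(I)+O(\delta)+o(1). \tag{5}$$

**Step 1: lower bound.** Let $m_p$ maximize the expression in $F_A$. Passing to a subsequence, assume $m_p^\top m_p\to M\prec I$. Fix $\delta>0$.

Take a nearly optimal $\sigma$ in Lemma 8(ii) for $\Delta=I-M$, and approximate it in norm by a self-adjoint polynomial $\pi$. We can arrange that $\pi\succeq2\eta>0$, that $\|\tau_d(\pi)-\Delta\|<\delta/2$, and that
$$\operatorname{Tr}(\mathsf H\pi)+\operatorname{Tr}\log\pi\ge\bar g(\Delta)-\delta .$$
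Put $\Sigma=\max\{\pi(S_X,S_Y),\eta\}$, in the sense of functional calculus. By regularity, $\|\Sigma\|$ is bounded and $\|\Sigma-\pi(S_X,S_Y)\|_F=o(\sqrt p)$.

Let $x\sim\mathcal N(\sqrt p\,m_p,\Sigma)$. By Chebyshev's inequality, the following hold with probability tending to one:

- $x\in\mathcal S_\delta$;
- $\langle x,Hx\rangle/p=2h_\Theta(m_p)+\operatorname{Tr}(\mathsf H\pi)+o(1)$;
- the density at $x$ equals $(2\pi e)^{-pd/2}\exp\{-\frac p2\operatorname{Tr}\log\pi+o(p)\}$.

Integrating over this set gives $p^{-1}\log Z_\delta\ge h_\Theta(m_p)+\frac12\bar g(I-M)-\delta+o(1)$. Now use (5) and let $\delta\to0$.

**Step 2: decomposition.** Take $\delta=p^{-1/4}$. Let $x$ have density proportional to $e^{\langle x,Hx\rangle/2}$ on $\mathcal S_\delta$, and let $y=\sqrt t\,x+z$ with $z$ an independent standard Gaussian. In Steps 2 and 3, expectations refer to $(x,y)$.

Write $\sqrt p\,m$ and $\Sigma$ for the conditional mean and covariance of $x$ given $y$. The Gaussian channel satisfies
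$$I(x;y)\le\frac t2\mathbb E\|x\|_F^2,\qquad\frac{d}{dt}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2$$
(Payaró and Palomar, 2009). Given $\epsilon>0$, some $t\le\epsilon$ therefore has $\mathbb E\|\Sigma\|_F^2\le2pd/\epsilon$ and $I(x;y)\le\epsilon pd$.

The logarithm of the integral in $Z_\delta$ equals $\frac12\mathbb E\langle x,Hx\rangle$ plus the differential entropy of $x$. Bounding the conditional entropy given $y$ by that of a Gaussian yields
$$\frac1p\log Z_\delta\le\epsilon d+\mathbb E\Big[h_\Theta(m)+\frac{\operatorname{tr}(H\Sigma)+\log\det\Sigma}{2p}\Big]. \tag{6}$$
The normalized partial trace of $\Sigma$ is
$$\Delta_y=\mathbb E[x^\top x\mid y]/p-m^\top m=I-m^\top m+O(\delta).$$

**Step 3: upper bound.** Fix $\Omega\in\mathcal L$ and $\eta>0$ with $\Omega-\mathsf H\succeq2\eta$. Put $\beta=\max\{\Omega\otimes I_p-H,\eta\}$. By regularity,
$$\|\beta-(\Omega\otimes I_p-H)\|_F=o(\sqrt p),\qquad p^{-1}\log\det\beta\to\operatorname{Tr}\log(\Omega-\mathsf H).$$
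The matrix version of (4) gives
$$\frac{\operatorname{tr}(H\Sigma)+\log\det\Sigma}{p}\le\ell_\Omega(\Delta_y)+o(1)\big(1+\|\Sigma\|_F/\sqrt p\big), \tag{7}$$
where the $o(1)$ is deterministic.

The planes $\ell_\Omega$ are increasing, so Lemma 8(iii) gives $\bar g=-\infty$ at singular $\Delta\succeq0$. For any constant $b_0$, the function $\max(\bar g,-b_0)$ is thus continuous on $\{0\preceq\Delta\preceq I\}$. By compactness, finitely many $\Omega$ achieve $\min_\Omega\ell_\Omega\le\max(\bar g,-b_0)+\epsilon$ on that set.

Apply (7) to these $\Omega$. Replace $m$ by $m/\sqrt{1+\delta}$, which has norm at most one and changes each term by $o(1)$. Then (6) becomes
$$\frac1p\log Z_\delta\le\sup_{\|m\|\le1}\Big\{h_\Theta(m)+\frac12\max\big(\bar g(I-m^\top m),-b_0\big)\Big\}+O(\epsilon)+o(1).$$
For $b_0>d\sup_p\|H\|$ the truncation has no effect, because $m=0$ gives $\bar g(I)\ge0$. Use (5) and let $\epsilon\to0$. ∎

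### A.3 Proof of Theorem 2

Let $J_p(C)$ denote the left side in the theorem. These functions are convex on the open set of symmetric pairs with $C_k\prec I$. They vanish at zero and are locally uniformly bounded above by Lemma 9. Every subsequence therefore has a further subsequence converging locally uniformly to a continuous function $J_\infty$. We show that $J_\infty=J$ on $\mathcal C_d$.

**Step 1: the minimization in (1).** The objective equals $\int_0^1\operatorname{tr}K_C(B+tI)\,dt$, which increases with $C$. The feasible set shrinks as $C$ grows, and each feasible $B$ remains feasible under small changes of $C$. Hence
$$J(C+\epsilon I)\downarrow J(C)\quad\text{as }\epsilon\downarrow0. \tag{8}$$

Suppose both $C_k\succ0$. Put $f(N)=\log\det(I+N^{-1})$ and $N_k=C_k^{-1}-I-B$. The objective is then
$$f(B)+\sum_k\kappa_kf(N_k),\qquad B\succ0,\quad N_k\succ0. \tag{9}$$
With $Z(N)=N^{-1}-(I+N)^{-1}$, we have $\nabla f=-Z$ and
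$$f''(N)[E,E]=\big\langle Z(N),\,E\{N^{-1}+(I+N)^{-1}\}E\big\rangle>0\qquad(E\ne0). \tag{10}$$
Thus (9) is strictly convex and diverges at the boundary of a bounded set. It has a unique nondegenerate minimizer $B$, so $J$ is smooth at $C$. For singular $C$, the objective is $f(B)$ plus a limit of convex functions, and is still strictly convex.

**Step 2: upper bound.** Let both $C_k\succ0$, and let $B$ be the minimizer. Put
$$P=I+B,\qquad\Theta=P^{1/2}CP^{1/2},\qquad M_*=P^{-1},\qquad\Delta_*=I-M_* .$$
Since $\Theta_k\prec I$, the pair $\Theta$ comes from a configuration $A$. The first-order condition is $K_C(B)=K_C(P)$, which by (3) reads $K_\Theta(\Delta_*)=K_\Theta(I)$. By Lemma 7(iii), $\Delta_*$ is stable. Lemma 8(iii) and (3) then give $T_A(M_*)=-J(C)$.

Choosing $m=VM_*^{1/2}$ shows that $F_A\ge\max_Vh_C(V)-J(C)$. Proposition 1, Lemma 9 and $\mathbb EL_A=1$ yield $J_\infty(C)\le J(C)$. By (8) and continuity of $J_\infty$, this holds on all of $\mathcal C_d$.

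**Step 3: two inequalities.** Let $A$ now be any configuration. We have $F_A\ge T_A(0)$, so Proposition 1 and $\mathbb EL_A=1$ force $T_A(0)\le0$. Apply this to the pair $\Delta^{1/2}\Theta\Delta^{1/2}$ and use (3). The result is
$$\bar g_\Theta\le g_\Theta\quad\text{on }\mathcal D_\Theta. \tag{11}$$
Next, suppose $0\preceq M\prec I$, $\Delta'\succ0$ and $\Delta'+M\in\mathcal D_\Theta$. Then
$$2J_\infty(M^{1/2}\Theta M^{1/2})\le g_\Theta(\Delta'+M)-g_\Theta(\Delta'). \tag{12}$$
For $M\succ0$ this follows from Step 2 and (3). It extends to singular $M$ by continuity.

**Step 4: lower bound.** Every $m$ can be written as $VM^{1/2}$ with $M=m^\top m$. On $\mathcal G_p$, the supremum over $M$ in $F_A$ can be replaced, with arbitrarily small error, by a maximum over a fixed finite net. Hence $\mathbb EL_A=1$ implies
$$\max_{0\preceq M\prec I}\big\{J_\infty(M^{1/2}\Theta M^{1/2})+T_A(M)\big\}=0. \tag{13}$$
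We claim the following.

> (∗) If a stable $\Delta_*$ satisfies $K_\Theta(\Delta_*)=K_\Theta(I)$, then $I-\Delta_*$ is the only maximizer in (13).

Let $M$ be a maximizer and put $\Delta=I-M$. By (12), for all $\Delta'$ near $\Delta$,
$$0\le g(\Delta'+M)-g(\Delta')+\bar g(\Delta)-g(I).$$
At $\Delta'=\Delta$ the right side equals $\bar g(\Delta)-g(\Delta)$, which is nonpositive by (11). So $\bar g(\Delta)=g(\Delta)$, and $\Delta'=\Delta$ is a local minimizer of the right side. The latter gives $K(\Delta)=K(I)$.

The concave function $\bar g$ touches $g$ from below at $\Delta$, so $K(I)$ is a supergradient of $\bar g$ there. In other words, $\Delta$ maximizes the concave function $\bar g-\langle K(I),\cdot\rangle$. Near the stable point $\Delta_*$ we have $\bar g=g$, so $\Delta_*$ is a strict local maximizer of the same function. Therefore $\Delta=\Delta_*$, which proves (∗).

Apply (∗) to the configuration of Step 2. It gives $J_\infty(C)=-T_A(M_*)=J(C)$ for positive definite $C$, and (8) extends this to $\mathcal C_d$. This proves the limit and the continuity of $J$. The limit also shows that $J$ is unchanged by orthogonal conjugation and by padding with zero rows and columns.

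**Step 5: strict convexity.** Move a positive definite $C$ along a line, and let dots denote derivatives. Put $W_k=C_k^{-1}$, so that $\ddot W_k=2\dot W_kC_k\dot W_k$. The first-order condition for (9) is $Z(B)=\sum_k\kappa_kZ(N_k)$. Together with (10), it gives $2\ddot J=\sum_k\kappa_k\langle Z(N_k),\mathcal R_k\rangle$, where, omitting the index $k$,
$$\mathcal R=\dot B(B^{-1}+P^{-1})\dot B+\dot N\{N^{-1}+(I+N)^{-1}\}\dot N-2\dot WW^{-1}\dot W .$$

Let $\Xi=W^{-1}\dot W=-\dot CW$. For any splitting $W=W'+W''$ into positive definite matrices, expansion gives
$$\sum_{U\in\{W',W''\}}\dot UU^{-1}\dot U-\dot WW^{-1}\dot W=\sum_{U\in\{W',W''\}}(\dot U-U\Xi)^\top U^{-1}(\dot U-U\Xi).$$
Apply this to $W=B+(I+N)$ and to $W=P+N$, keeping only the first term on the right each time. With $E=\dot B-B\Xi$,
$$\mathcal R\succeq E^\top P^{-1}E+(E-\Xi)^\top P^{-1}(E-\Xi)\succeq\tfrac12\Xi^\top P^{-1}\Xi .$$
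Also $Z(N)\succeq(W-B)^{-2}$, and $(W-B)^{-1}W=(I-CB)^{-1}$ has smallest singular value at least $1/\|P\|$. Thus $WZ(N)W\succeq\|P\|^{-2}I$, and
$$\ddot J\ge\frac{1}{4\|P\|^3}\sum_k\kappa_k\|\dot C_k\|_F^2. \tag{14}$$

For a unit vector $v$, the first-order condition and $(W_k-B)^{-1}\succeq C_k$ give
$$v^\top B^{-2}v\ge v^\top Z(B)v\ge\sum_k\kappa_k(v^\top C_kv)^2 .$$
So $\|P\|$ is bounded in terms of the smallest eigenvalue of $\sum_kC_k$.

Given $C\ne C'$ in $\mathcal C_d$, remove the common kernel of all their members. On the middle half of the segment between them, $\sum_kC_k$ is then uniformly positive definite. Apply (14) to this part of the segment shifted by $\epsilon I$, and let $\epsilon\to0$. The convex function $J$ is thus not affine on any segment. ∎

### A.4 Proof of Theorem 3

**Step 1: two forms on one frame.** Fix $C,C'\in\mathcal C_{2d}$ and constants $\alpha,\alpha'$. Put
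$$f=h_C+\alpha,\qquad f'=h_{C'}+\alpha',\qquad\varphi(t)=J((1-t)C+tC')+(1-t)\alpha+t\alpha' .$$
We show that
$$\frac1p\log\mathbb E\exp\Big\{p\max_V\min\big(f(V),f'(V)\big)\Big\}\to\min_{0\le t\le1}\varphi(t). \tag{15}$$
The upper bound follows from $\min(f,f')\le(1-t)f+tf'$ and Theorem 2.

For the lower bound, assume first that all the matrices are positive definite. Then $\varphi$ is smooth on a neighborhood of $[0,1]$. Let $t_*$ minimize $\varphi$ on $[0,1]$, and let $V_*$ be a measurable maximizer of $f_*=(1-t_*)f+t_*f'$. Fix $\eta>0$. By Theorem 2, $\mathbb Ee^{pf_*(V_*)}=e^{p\varphi(t_*)+o(p)}$.

If $t_*>0$, the derivative of $\varphi$ at $t_*$ is nonpositive. The event $f'(V_*)-f(V_*)>\eta$ contributes at most $\exp\{p\varphi(t_*+\epsilon)-p\epsilon\eta+o(p)\}$ to this expectation, which is negligible for small $\epsilon$. If $t_*<1$, the event $f(V_*)-f'(V_*)>\eta$ is negligible by the same argument with $t_*-\epsilon$. On the remaining event, $\min(f,f')\ge f_*-\eta$ at $V_*$. This proves (15) in the definite case.

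In general, add $\epsilon I$ to $C$ and $C'$. On $\mathcal G_p$ this changes $f$ and $f'$ by $O(\epsilon)$. Since $J$ is continuous, (15) follows on letting $\epsilon\to0$.

**Step 2: two configurations.** By Proposition 1 and Lemma 9,
$$\mathbb E\min(L_A,L_{A'})=e^{o(p)}\,\mathbb Ee^{p\min(F_A,F_{A'})}.$$
The minimum of the two suprema equals the supremum over pairs $(m,m')$ of the minimum. Every pair has the form $(V\mu,V\mu')$ with $V\in\mathcal O^{p\times2d}$, and $h_\Theta(V\mu)=h_{\mu\Theta\mu^\top}(V)$.

On $\mathcal G_p$ we may restrict $(\mu,\mu')$ to the compact set $\|\mu\|,\|\mu'\|\le1-\eta$. For small $\eta$, this set also contains a maximizer of (2). Replace it by a finite net, apply (15) at each net point, and refine the net. The result is
$$-\frac1p\log\mathbb E\min(L_A,L_{A'})\to\mathcal E(A,A'). \tag{16}$$

Thus $\mathcal E\ge0$. On compact sets of configurations, the $L_A$ are tame with common constants, and $p^{-1}\log L_A$ is uniformly Lipschitz in $A$ on $\mathcal G_p$. So $\mathcal E$ is finite and continuous.

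**Step 3: compact classes.** Take $A\in\mathcal A_i$ and $A'\in\mathcal A_j$ with $i\ne j$. Averaging over $V$ and applying the Neyman–Pearson lemma gives $e_p\ge\frac12\mathbb E\min(L_A,L_{A'})$.

The rule in the theorem is rotation invariant, so its error does not depend on $V$. Under $A\in\mathcal A_i$, an error requires $L_{A'}\ge L_A$ for some $A'$ in another class. The error probability is therefore at most
$$\mathbb E\min\Big(L_A,\ \max_{j\ne i}\max_{A'\in\mathcal A_j}L_{A'}\Big).$$
By Lemma 9 and the Lipschitz property, this is at most $e^{O(\epsilon p)}\sum\mathbb E\min(L_{A_0},L_{A_1})$, uniformly in $A$. The sum runs over pairs from fixed $\epsilon$-nets of different classes. Apply (16) and let $\epsilon\to0$. ∎

### A.5 Proof of Theorem 4

In Steps 1–3, assume that no component of either configuration has strength exactly one.

**Step 1: the maximizer in (13).** On each component, the map $E\mapsto\sum_k\kappa_kA_kEA_k$ preserves the semidefinite cone. By the Perron–Frobenius theorem for cones, its largest eigenvalue has a nonzero eigenvector $E\succeq0$. If $Ev=0$, then $\sum_k\kappa_k\|E^{1/2}A_kv\|^2=0$. The kernel of $E$ is therefore invariant under both $A_k$, and minimality gives $E\succ0$.

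Work on the visible part, and note that $D_k(I)=A_k$. The direct sum $E$ of these eigenvectors satisfies $K'(I)[E]\succ0$. Hence $\Delta_0=I-\epsilon E$ has $K(\Delta_0)\prec K(I)$ for small $\epsilon$. Consider the map
$$\Delta\mapsto\Big\{K(I)-\sum_k\kappa_kD_k(\Delta)\Big\}^{-1}.$$
It is increasing on $\{0\preceq\Delta\preceq I\}$, is bounded below by $K(I)^{-1}$, and sends $\Delta_0$ below itself. Its iterates decrease to a solution $0\prec\Delta_*\prec I$ of $K(\Delta_*)=K(I)$. This solution is stable by Lemma 7(iii).

On the remaining components $I$ is stable. By Lemma 7(i), $\Delta_*\oplus I$ is stable. By (∗), the unique maximizer in (13) is $M_A=(I-\Delta_*)\oplus0$.

**Step 2: equivalent visible parts.** Choose $\mu,\mu'$ with $\mu^\top\mu=M_A$, $\mu'^\top\mu'=M_{A'}$ and $\mu\Theta\mu^\top=\mu'\Theta'\mu'^\top$. By (13), the expression in braces in (2) vanishes for all $t$. Since $\mathcal E\ge0$, we get $\mathcal E=0$.

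**Step 3: the converse.** Suppose $\mathcal E=0$. Let $(\mu,\mu')$ attain the supremum in (2), and let $\varphi(t)$ be the expression in braces. It is convex and nonnegative, while $\varphi(0)\le0$ and $\varphi(1)\le0$ by (13). So $\varphi\equiv0$.

It follows that $\mu^\top\mu=M_A$ and $\mu'^\top\mu'=M_{A'}$, and that $J$ is affine between $\mu\Theta\mu^\top$ and $\mu'\Theta'\mu'^\top$. By strict convexity, these two pairs are equal. Let $C$ be this common pair, restricted to the range of the sum of its members.

The pair $C$ is equivalent to $M^{1/2}\Theta^{\rm vis}M^{1/2}$, where $M=I-\Delta_*\succ0$. In these coordinates, (3) and $K(\Delta_*)=K(I)$ show that $B=M^{-1}-I$ is a critical point of the objective in (1). That objective is strictly convex, so $C$ determines $B$. It therefore determines
$$\Theta^{\rm vis}=(I+B)^{1/2}C(I+B)^{1/2}$$
up to equivalence. The same argument applies to $A'$, so the two visible parts are equivalent.

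**Step 4: components of strength one.** If the visible parts are equivalent, multiply the other components by $1-\epsilon$. Step 2 applies, and continuity gives $\mathcal E=0$.

If they are not equivalent, discard a fraction $\epsilon$ of both samples. This multiplies every strength by $1-\epsilon$. For small $\epsilon$ it leaves the visible parts unchanged and leaves no strength equal to one. The reduced problem has a positive exponent by Step 3, and discarding data cannot increase the exponent. ∎

### A.6 Proof of Proposition 5

When $q=u$, the visible part is the scalar pair $(a,b)$. When $0<\theta<\pi/2$, it is two-dimensional. When $\theta=\pi/2$, it is the scalar pair $(0,b)$ or is two-dimensional. Since $a>0$, Theorem 4 gives $\mathcal E_a>0$, and Theorem 3 gives continuity.

For the second assertion, fix $u$, so that the background sample has the same law under both hypotheses. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $S_X$. Under pure noise, given these and $\pm\hat q$, the restriction of $S_X$ to $\hat q^\perp$ is orthogonally invariant. The likelihood ratio of these statistics under direction $q$ is therefore $\rho(\langle\hat q,q\rangle^2)$, where
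$$\rho(t)=(1+a)^{-n_X/2}\,\mathbb E_w\exp\Big\{\frac{n_Xa}{2(1+a)}\Big[t\hat\lambda_1+(1-t)\sum_{i\ge2}\hat\lambda_iw_i^2\Big]\Big\}$$
and $w$ is uniform on the unit sphere of $\mathbb R^{p-1}$. We have
$$\rho(0)\le\rho(t)\le\rho(0)\exp\Big\{\frac{n_Xa\hat\lambda_1t}{2(1+a)}\Big\}.$$
So the likelihood ratio of any other direction against $q=u$ is at least $e^{-p\zeta_p}$, with
$$\zeta_p=\frac{n_X}{p}\cdot\frac{a\,\hat\lambda_1\langle\hat q,u\rangle^2}{2(1+a)} .$$

Let $q=u$. If $a>\sqrt{c_X}$, then $\hat\lambda_1\to(1+a)(1+c_X/a)$ and $\langle\hat q,u\rangle^2\to\phi^2_{c_X}(1+a)$. Otherwise $\hat\lambda_1$ stays bounded and the overlap tends to zero (Baik and Silverstein, 2006; Paul, 2007; see Proposition 1 of Yoon et al.). In both cases $\zeta_p\to\zeta=(a^2/c_X-1)_+/(2a)$ in probability. The sum of the two error probabilities is at least the expectation of $e^{-p\zeta_p}$ under $q=u$, which is at least $e^{-p\zeta-o(p)}$. ∎

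### A.7 Proof of Proposition 6

Choose signs so that
$$\hat q=\alpha q+\sqrt{1-\alpha^2}\,z,\qquad\hat u=\beta q+\sqrt{1-\beta^2}\,z',\qquad\alpha,\beta\ge0 .$$
By rotation invariance, $z$ and $z'$ are independent uniform unit vectors in $q^\perp$. They are also independent of $(\alpha,\beta,\tilde\lambda,\tilde\gamma)$.

For a fixed supercritical spike and fixed aspect ratio, the leading eigenvalue and the squared overlap lie within $O_P(p^{-1/2})$ of their limits (Bao et al., 2022). Hence
$$\xi_p=\sqrt p\,\big\{\alpha\beta-\phi_{c_X}(\tilde\lambda)\phi_{c_Y}(\tilde\gamma)\big\}$$
is tight. Now
$$\sqrt p\,\big\{\langle\hat q,\hat u\rangle-\phi_{c_X}(\tilde\lambda)\phi_{c_Y}(\tilde\gamma)\big\}=\xi_p+\sqrt{(1-\alpha^2)(1-\beta^2)}\;\sqrt p\,\langle z,z'\rangle .$$
The square-root coefficient has a positive limit. The variable $\sqrt p\,\langle z,z'\rangle$ is asymptotically standard normal and independent of $(\xi_p,\alpha,\beta)$. The right side is therefore negative with probability bounded away from zero. Since $\langle\hat q,\hat u\rangle>0$ with probability tending to one, $\hat r_S^*=0$ with probability bounded away from zero, while $r_S=1$. ∎
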